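# How Many Factors Can Be Removed? Optimal Residual-Based Nodewise Regression with Serially Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based nodewise regression estimates a sparse error precision matrix after $K$ observed factors have been regressed out of $n$ observations. Its existing theory requires $K=o(\sqrt n)$. We ask how many factors can be removed, and at what cost, when the errors are serially correlated. For Gaussian errors with geometrically decaying autocorrelations, we find the minimax rate up to constants for every realized factor matrix. Nodewise regression on a weighted sum of residual autocovariances attains it. We deduce that: (1) if $K/n\to\kappa<1/2$, the worst-case rate is polynomial, and its exact exponent is a harmonic measure; (2) if $\kappa>1/2$, there are stationary, geometrically mixing factors under which no estimator is uniformly consistent; and (3) with Gaussian autoregressive factors, the effective sample size is $(n-K)^2/n$ rather than $n-K$. As an application, we estimate Sharpe Ratios consistently with $K$ proportional to $n$.

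## 1 Introduction

The Sharpe Ratio of a large optimized portfolio depends on the precision matrix of returns. In a factor model, the difficult ingredient is the precision matrix $\Omega$ of the idiosyncratic errors. Caner, Medeiros and Vasconcelos (2023), henceforth CMV, estimate $\Omega$ by regressing $K$ observed factors out of $n$ observations on $p$ assets and running nodewise lasso regressions on the residuals. They let $K$ grow with $n$, and they allow both factors and errors to be serially dependent. When each row of $\Omega$ has at most $s$ nonzero entries, their error in the maximum row sum norm is of order
$$
s\sqrt{\frac{\ln p}{n}}+K^2s^{3/2}\,\frac{\ln p}{n}. \tag{1}
$$
This bound is informative only for $K=o(\sqrt n)$.

We determine the true cost of removing the factors. Our first contribution is the minimax rate for every factor matrix, expressed as the value of a convex program. A second convex program gives the weights of an estimator that attains it. Our second contribution is to evaluate this rate. When $s\ln p=o(n)$, we obtain the following table, whose last two entries are capped at $\sqrt s$.

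| Factors | Minimax rate for $\Omega$ |
|---|---|
| Arbitrary, $K\le cn/\ln n$ | $s\sqrt{\ln p/n}$ |
| Least favorable, $K/n\to\kappa\in(0,1/2)$ | $\sqrt s\,(s\ln p/n)^{\omega(\kappa)/2+o(1)}$ |
| Least favorable mixing process, $K/n\to\kappa>1/2$ | $\sqrt s$ |
| Gaussian white noise | $s\sqrt{\ln p/(n-K)}$ |
| Gaussian AR(1), fixed nonzero coefficient | $s\sqrt{n\ln p}/(n-K)$ |

The exponent $\omega(\kappa)$ is a harmonic measure that decreases continuously from one to zero. Our third contribution carries the upper bound over to Sharpe Ratios.

### 1.1 The Role of Serial Correlation

With serially independent Gaussian errors, the residuals are equivalent to $n-K$ independent observations. With serial correlation, the residual variance mixes the error variance with the error autocovariances, and these must be separated.

The threshold $n/2$ has a simple source. A change in the autocovariances is a symmetric Toeplitz matrix, which can have eigenvalues of both signs. The form $(a'v)^2-(b'v)^2$ vanishes under the single restriction $(a-b)'v=0$. One regressor can therefore hide a positive and a negative eigenvalue at once, so $K$ regressors can hide a fraction $2K/n$ of all frequencies. The hidden part of the spectrum must be extrapolated from the rest, and harmonic measure determines the accuracy of that extrapolation.

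### 1.2 A Brief Review of the Literature

Nodewise regression is due to Meinshausen and Bühlmann (2006). Cai, Liu and Zhou (2016) give minimax rates for sparse precision matrices with independent, directly observed data. Fan, Liao and Mincheva (2011) estimate a sparse error covariance matrix from factor residuals and, like CMV, assume $K=o(\sqrt n)$.

The closest work with $K$ proportional to $n$ concerns heteroskedasticity. Cattaneo, Jansson and Newey (2018) correct squared residuals when leverages stay below one half. Dobriban and Su (2018) show that this correction exists for generic designs exactly when $(n-K)(n-K+1)/2\ge n$. These conditions resemble our two thresholds, but they concern the invertibility of a linear system for $n$ separate variances. Our errors are stationary, and our thresholds bind all estimators. In time series, Mikusheva and Sølvsten (2023) find a bias that grows with the number and persistence of the regressors. Their target is a regression coefficient under weak exogeneity.

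Several of our tools are borrowed. Correcting residual quadratic forms goes back at least to Rao (1970), and Worsley et al. (2002) do so for a fixed number of autocovariances. Reading a minimax rate from a modulus of continuity follows Donoho (1994). The constrained lasso with an indefinite Gram matrix is from Loh and Wainwright (2012), and we use Maurey's sampling argument as in Oliveira (2016). Harmonic measure is the classical measure of stability in analytic continuation; see Trefethen (2020). To our knowledge, the design-specific rate, its worst-case exponent, and the effective sample size $(n-K)^2/n$ are new for this problem.

### 1.3 Organization of the Paper

Section 2 gives the estimator and the minimax rate. Section 3 evaluates the rate, Section 4 treats Sharpe Ratios, and Section 5 concludes. The proofs are in Supplements A and B.

### 1.4 Notation

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{l_\infty}$ are the spectral, Frobenius and maximum absolute row sum norms. For a vector, $\|v\|_\Sigma^2=v'\Sigma v$, and $e_j$ is the $j$th coordinate vector. Positive constants $c,C$ may change between lines and never depend on $n,p,s,K$ or $X$. We take $p\ge3$ and put
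$$
d=\sqrt{s\ln p},\qquad \eta=d/\sqrt n .
$$

## 2 Factor Model and Weighted Nodewise Regression

The model is $y_t=Bf_t+u_t$ for $t=1,\dots,n$, or
$$
Y=BX+U,
$$
where $Y,U$ are $p\times n$ and $X=(f_1,\dots,f_n)$ is $K\times n$, with $K<n$. The loadings $B$ are unrestricted. Let $M$ be the orthogonal projection onto the null space of $X$. The least squares residuals are $\widehat U=YM=UM$. Write $\Sigma(h)=\mathbb E u_{t+h}u_t'$, $\Sigma=\Sigma(0)$ and $\Omega=\Sigma^{-1}$.

Fix $\rho\in(0,1)$. For $g=(g_0,\dots,g_{n-1})$, let $T_g$ be the Toeplitz matrix with entries $g_{|t-t'|}$, and define
$$
\mathcal G=\{g:|g_h|\le\rho^h\text{ for all }h\}.
$$
Every $g\in\mathcal G$ has $\|T_g\|\le C_\rho:=(1+\rho)/(1-\rho)$. Our central quantity is
$$
\delta=\delta(X):=\max\{g_0:\ g\in\mathcal G,\ \|MT_gM\|_F\le d\}. \tag{2}
$$
It is the largest change in a variance that can be concealed from the residuals by also changing the autocovariances. Rescaling shows that
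$$
|g_0|\le\delta\max\{1,\|MT_gM\|_F/d\}\qquad\text{for all }g\in\mathcal G. \tag{3}
$$

### 2.1 Algorithm

1. Compute $\delta$, and choose
$$
\hat g\in\arg\max_{g\in\mathcal G}\Big\{g_0-\frac{\delta}{2d^2}\|MT_gM\|_F^2\Big\}.
$$
2. Form the weighted sum of residual autocovariances
$$
\widehat\Sigma=(\delta/d^2)\,\widehat U\,T_{\hat g}\,\widehat U'.
$$
3. For each $j$, let $\hat\xi_j$ be any stationary point of
$$
\min_\xi\ \xi'\widehat\Sigma\xi+2\lambda\|\xi\|_1\quad\text{subject to}\quad e_j'\xi=1,\quad\|\xi\|_1\le C_0\sqrt s, \tag{4}
$$
where $C_0$ is the constant in the assumptions below.
4. Put $\hat\tau_j^2=e_j'\widehat\Sigma\hat\xi_j$. The $j$th row of $\widehat\Omega$ is $\hat\xi_j'/\hat\tau_j^2$.

Here a stationary point is a feasible $\hat\xi_j$ such that
$$
(\xi-\hat\xi_j)'\widehat\Sigma\hat\xi_j+\lambda(\|\xi\|_1-\|\hat\xi_j\|_1)\ge0\quad\text{for all feasible }\xi .
$$
Every local minimizer qualifies. The two programs in Step 1 are convex and do not involve $Y$.

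### 2.2 Assumptions and a Key Result

Fix $C_0\ge2$.

**Assumption 1.** The errors form a zero-mean stationary Gaussian process, independent of the factors. For all $v\in\mathbb R^p$ and $h\ge0$, $|v'\Sigma(h)v|\le C_0\rho^h\,v'\Sigma v$.

**Assumption 2.** $\mathrm{Eigmin}(\Sigma)\ge1/C_0$, $\max_j\Sigma_{jj}\le C_0$, and every row of $\Omega$ has at most $s$ nonzero entries.

Assumption 1 bounds the autocorrelations of every portfolio of errors. For Gaussian processes, geometric strong mixing implies it for suitable $\rho$ and $C_0$. Assumption 2 lets the largest eigenvalue of $\Sigma$ diverge. Let $\mathcal P$ collect all loadings and all error laws satisfying both assumptions. Probabilities in the next theorem are conditional on $X$.

**Theorem 1.** *There are constants $c,C,C_1$, depending only on $\rho$ and $C_0$, such that the following hold for every $X$.*

*(i) If $\delta\le c$ and $\lambda=C_1\delta/\sqrt s$, then throughout $\mathcal P$, with probability at least $1-2/p$,*
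$$
\|\widehat\Omega-\Omega\|_{l_\infty}\le C\sqrt s\,\delta .
$$

*(ii) If $2\le s\le\sqrt p$ and $p\ge C$, then every estimator $\widetilde\Omega$ based on $(Y,X)$ satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\big(\|\widetilde\Omega-\Omega\|_{l_\infty}\ge c\sqrt s\,\delta\big)\ge\tfrac12 .
$$

**Remarks:**

1. The zero matrix has error at most $C_0\sqrt s$, which covers the case $\delta>c$. Under the conditions of (ii), the minimax rate is therefore $\sqrt s\,\delta(X)$ for every $X$, with no logarithmic gap.

2. With $\widehat\Sigma=\widehat U\widehat U'/n$, Steps 3–4 are the CMV estimator, apart from the tuning and the $l_1$ constraint. Our proof bounds its error by $C(s\sqrt{\ln p/n}+\sqrt s\,K/n)$ when $\eta+K/n\le c$. This already improves (1) under our assumptions.

3. Let $\Lambda$ be the smallest nonzero eigenvalue of $XX'$. If $K\le p$, part (ii) remains true when the loadings are known to lie entrywise within $3\sqrt{n/(s\Lambda)}$ of a given matrix. When $\Lambda\ge cn$, the lower bound thus needs only bounded loadings.

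4. For random factors, part (ii) also holds unconditionally, with $g_0$ in place of $\delta$, for any nonrandom $g\in\mathcal G$ with $\mathbb E\|MT_gM\|_F^2\le d^2$. All our lower bounds for random factors use such a $g$.

## 3 The Cost of a Large Number of Factors

### 3.1 Arbitrary Factors

For $0<\kappa<1/2$, consider the annulus and the arc
$$
\mathcal A=\{z\in\mathbb C:\rho<|z|<1/\rho\},\qquad E_\kappa=\{e^{i\theta}:2\pi\kappa\le|\theta|\le\pi\}.
$$
Let $\omega(\kappa)$ be the harmonic measure of $E_\kappa$ in $\mathcal A\setminus E_\kappa$ at the point $1$. Equivalently, it is the probability that planar Brownian motion started at $1$ hits $E_\kappa$ before leaving $\mathcal A$. The path almost surely avoids any two given endpoints, so $\omega$ is continuous. It decreases from $1$ to $0$ as $\kappa$ goes from $0$ to $1/2$.

**Theorem 2.** *Suppose $\eta\to0$.*

*(i) If $K\le cn/\ln(1/\eta)$ for a sufficiently small $c$, then $\eta\le\delta(X)\le C\eta$ for every $X$ and all large $n$.*

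*(ii) If $K/n\to\kappa\in(0,1/2)$, then*
$$
\sup_X\delta(X)=\eta^{\,\omega(\kappa)+o(1)} .
$$
*The same holds with the supremum restricted to $XX'=nI_K$.*

*(iii) If $K/n\to\kappa>1/2$, there are strictly stationary factors for which $\delta(X)\ge c$ with probability approaching one. They have uniformly sub-Gaussian coordinates, covariance eigenvalues in $[1/2,2]$, and strong mixing coefficients at most $e^{-ch}$ at lag $h$. The matrix $XX'$ is almost surely invertible. Here $c$ may depend on $\kappa$.*

**Remarks:**

1. Take $s\ge2$ bounded and $\ln p=o(n)$. For $\kappa<1/2$, our estimator is consistent for every sequence of factor matrices, including trends and dummy variables. For $\kappa>1/2$, uniform consistency can be impossible under the stationarity, mixing, tail and eigenvalue conditions of CMV. The errors used to show this are MA(1).

2. Part (ii) shows that any fixed positive ratio $K/n$ costs a power of $n$ in the worst case.

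### 3.2 Gaussian Factors

Now let the factors be zero-mean Gaussian, with $\mathrm{cov}(f_t,f_{t'})=R_{tt'}\Sigma_f$. Here $\Sigma_f$ is positive definite, and $R$ is an $n\times n$ autocorrelation matrix with eigenvalues in $[1/C_0,C_0]$. Let $K\ge1$, and define
$$
m=n-K,\qquad\varphi=\frac{\|R-I\|_F}{\sqrt n},\qquad
\Delta=\min\Big\{1,\frac d{\sqrt m}\Big\}+\varphi\min\Big\{1,\frac{d\sqrt n}{m}\Big\}.
$$
The number $\varphi$ measures the persistence of the factors. For $h\ge1$, let $J_h$ have entries $1\{|t-t'|=h\}$.

**Theorem 3.** *(i) $\delta(X)=O_p(\Delta)$.*

*(ii) If $|\mathrm{tr}(R^{-1}J_h)|\ge cn\varphi$ for some fixed $h\ge1$, then also $\Delta=O_p(\delta(X))$.*

*(iii) Suppose two errors have unit variance, the first being white noise and the second having autocorrelation matrix $R$. Their residual vectors satisfy*
$$
\frac{\mathbb E\|\hat u_2\|_2^2}{\mathbb E\|\hat u_1\|_2^2}\le1-c\,\varphi^2\frac Kn .
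$$

**Remarks:**

1. For AR(1) factors with coefficient $\phi$, $\varphi$ is of order $|\phi|$ and $\mathrm{tr}(R^{-1}J_1)=-2(n-1)\phi/(1-\phi^2)$. Part (ii) therefore applies.

2. If $\phi=0$, consistency is possible exactly when $n-K\gg s^2\ln p$. For any fixed $\phi\ne0$, it is possible exactly when $n-K\gg s\sqrt{n\ln p}$. The rate in the second case is that of $(n-K)^2/n$ directly observed errors.

3. Part (iii) explains why Step 2 is needed. With persistent factors and $K$ proportional to $n$, residual variances have a nonvanishing bias that differs across assets. No degrees-of-freedom adjustment removes it.

## 4 Sharpe Ratio Analysis with a Large Number of Factors

Let the first regressor be a constant, and write $B=(\alpha,B_1)$. The remaining factors have mean $\mu_f$ and covariance $\Sigma_f$. Returns then have mean $\mu=\alpha+B_1\mu_f$ and precision matrix $\Gamma=(B_1\Sigma_fB_1'+\Sigma)^{-1}$. Put
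$$
V=(1_p,\alpha,B_1),\qquad\Theta=(1_p,\mu)'\,\Gamma\,(1_p,\mu).
$$
The squared Sharpe Ratios studied by CMV are the following functions of $\Theta$:

- the unconstrained maximum, $\Theta_{22}$;
- the maximum with weights summing to one, $\min_{a\ge0}(a,1)\Theta(a,1)'$;
- the Markowitz portfolio with target return $\rho_1\ne0$, $\rho_1^2/[(1,\rho_1)\Theta^{-1}(1,\rho_1)']$;
- the global minimum-variance portfolio, $\Theta_{12}^2/\Theta_{11}$.

Let $\widehat\Omega_{sym}$ be a symmetric matrix nearest to $\widehat\Omega$ in $\|\cdot\|_{l_\infty}$, a device from Yuan (2010). Let $\widehat V=(1_p,YX'(XX')^{-1})$. Define $\widehat\Theta$ as the $2\times2$ Schur complement of the last $K-1$ rows and columns in $\widehat V'\widehat\Omega_{sym}\widehat V$.

**Assumption 3.** $\mathrm{Eigmax}(\Sigma)\le r_n$, $\mathrm{Eigmin}(V'V)\ge cp$, $\mathrm{Eigmin}(\Sigma_f)\ge c$, $\|\mu_f\|_2^2\le CK$, and $\Lambda=\mathrm{Eigmin}(XX')>0$.

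**Corollary 1.** *Under Assumptions 1–3, take any sequence of factor matrices for which*
$$
a_n:=r_n\sqrt s\,\delta(X)+\sqrt{r_n/\Lambda}+r_nK/p\to0 .
$$
*Replacing $\Theta$ by $\widehat\Theta$ estimates the first three squared Sharpe Ratios with relative error $O_p(a_n)$. The same holds for the fourth if $\Theta_{12}^2\ge c\,\Theta_{11}\Theta_{22}$.*

**Remarks:**

1. Let $s$ and $r_n$ be bounded, with $n=o(p)$, $\ln p=o(n)$ and $\Lambda\to\infty$. Consistency then holds whenever $K/n\to\kappa<1/2$. Assumption 8(i) of CMV requires $K=o(n^{1/12})$.

2. We include an intercept because $\alpha=0$ gives $\mu'\Gamma\mu\le\mu_f'\Sigma_f^{-1}\mu_f=O(K)$, by (B.1) below. The conditions $\mu'\Gamma\mu\ge cp$ and $K=o(p)$ used by CMV cannot both hold without one.

## 5 Conclusion

The cost of regressing factors out of serially correlated errors is measured by one computable number, $\delta(X)$. For arbitrary factors, consistency breaks down at $K=n/2$. For Gaussian autoregressive factors, it survives until $n-K$ is of order $s\sqrt{n\ln p}$.

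Our upper bounds assume Gaussian errors and geometric decay, which is more restrictive than the setting of CMV, and the tuning uses $\rho$, $C_0$ and $s$. The least favorable designs in Theorem 2(ii) are deterministic. We leave open whether mixing factors always permit a better exponent below $n/2$.

## References

Baernstein, A. (1974). Integral means, univalent functions and circular symmetrization. *Acta Mathematica* 133.

Cai, T. T., W. Liu and H. H. Zhou (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics* 44.

Caner, M., M. Medeiros and G. F. R. Vasconcelos (2023). Sharpe Ratio analysis in high dimensions: residual-based nodewise regression in factor models. *Journal of Econometrics* 235. arXiv:2002.01800.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

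Dobriban, E. and W. J. Su (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Fan, J., Y. Liao and M. Mincheva (2011). High-dimensional covariance matrix estimation in approximate factor models. *Annals of Statistics* 39.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Meinshausen, N. and P. Bühlmann (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* 34.

Mikusheva, A. and M. Sølvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

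Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.

Worsley, K. J., et al. (2002). A general statistical analysis for fMRI data. *NeuroImage* 15.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research* 11.

## Supplement A

Parts 1, 2 and 3 prove Theorems 1, 2 and 3, respectively.

### Part 1

For a symmetric $n\times n$ matrix $A$, define
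$$
\beta(A)=\max_{g\in\mathcal G}|\mathrm{tr}(AT_g)-g_0|+d\|A\|_F+d^2\|A\|.
$$

**Lemma A.1.** *The matrix $A=(\delta/d^2)MT_{\hat g}M$ has $\beta(A)\le(2+C_\rho)\delta$.*

**Proof of Lemma A.1.** Put $x=\|MT_{\hat g}M\|_F/d$. The first-order condition in Step 1 is
$$
g_0-\mathrm{tr}(AT_g)\le\hat g_0-\delta x^2\qquad\text{for all }g\in\mathcal G .
$$
Taking $g=0$ and using (3) gives $\delta x^2\le\hat g_0\le\delta\max(1,x)$. Hence $x\le1$ and $\hat g_0\le\delta$. Since $\mathcal G=-\mathcal G$, the first term of $\beta(A)$ is at most $\delta$. Finally, $d\|A\|_F=\delta x\le\delta$ and $d^2\|A\|\le C_\rho\delta$. **Q.E.D.**

**Lemma A.2.** *Let $\widehat\Sigma$ be symmetric, and suppose that for a sufficiently small $\epsilon$,*
$$
|v'(\widehat\Sigma-\Sigma)v|\le\epsilon\|v\|_\Sigma^2\quad\text{for all }v\text{ with at most }2s\text{ nonzero entries}. \tag{A.1}
$$
*Under Assumption 2, Steps 3–4 with $\lambda$ a suitable constant multiple of $\epsilon/\sqrt s$ give $\|\widehat\Omega-\Omega\|_{l_\infty}\le C\sqrt s\,\epsilon$.*

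**Proof of Lemma A.2.** Put $D=\widehat\Sigma-\Sigma$, and define a norm by $N(v)^2=\|v\|_\Sigma^2+C_0\|v\|_1^2/s$. We first show that
$$
|v'Dw|\le\epsilon N(v)N(w)\qquad\text{for all }v,w. \tag{A.2}
$$
Let $\tilde v$ be the average of $s$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_k)e_k$ with probability $|v_k|/\|v\|_1$. Then $\mathbb E\tilde v=v$ and $\mathbb E\|\tilde v\|_\Sigma^2\le N(v)^2$. Construct $\tilde w$ in the same way, independently. Their joint support has size at most $2s$, so (A.1) and polarization give $|\tilde v'D\tilde w|\le\epsilon\|\tilde v\|_\Sigma\|\tilde w\|_\Sigma$. Taking expectations proves (A.2).

Fix $j$, and put $\tau^2=1/\Omega_{jj}$ and $\xi=\tau^2\Omega e_j$. Then $\Sigma\xi=\tau^2e_j$ and $\|\xi\|_\Sigma^2=\tau^2\in[1/C_0,C_0]$. It follows that $\|\xi\|_2\le C_0$ and $\|\xi\|_1\le C_0\sqrt s$. Thus $\xi$ is feasible in (4), and $N(\xi)\le C$.

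Let $v=\hat\xi_j-\xi$, and let $S$ be the support of $\xi$. Since $v_j=0$, we have $v'\Sigma\xi=0$. Stationarity gives
$$
\|v\|_\Sigma^2+\lambda\|v\|_1\le|v'D\hat\xi_j|+2\lambda\|v_S\|_1 .
$$
By (A.2) and $\|v\|_1\le2C_0\sqrt s$, there is a constant $C_2$ with
$$
|v'D\hat\xi_j|\le\epsilon N(v)^2+\epsilon N(v)N(\xi)\le\epsilon\|v\|_\Sigma^2+C_2\epsilon\big(\|v\|_\Sigma+\|v\|_1/\sqrt s\big).
$$
Take $\lambda=2C_2\epsilon/\sqrt s$ and $\epsilon\le1/2$. Since $\|v_S\|_1\le\sqrt{C_0s}\,\|v\|_\Sigma$, we obtain
$$
\|v\|_\Sigma^2+\lambda\|v\|_1\le C\epsilon\|v\|_\Sigma .
$$
Therefore $\|v\|_\Sigma\le C\epsilon$ and $\|v\|_1\le C\sqrt s\,\epsilon$. By (A.2) again,
$$
|\hat\tau_j^2-\tau^2|\le|e_j'\Sigma v|+|e_j'D\hat\xi_j|\le C\epsilon .
$$
For small $\epsilon$, these bounds give $\|\hat\xi_j/\hat\tau_j^2-\xi/\tau^2\|_1\le C\sqrt s\,\epsilon$, uniformly in $j$. **Q.E.D.**

**Proof of Theorem 1(i).** We have $\widehat\Sigma=UAU'$, with $A$ as in Lemma A.1. Fix $v$ with $\|v\|_\Sigma=1$. The vector $U'v$ is centered Gaussian with covariance $T_\gamma$, where $\gamma_0=1$ and $\gamma/C_0\in\mathcal G$. Hence $|\mathbb Ev'\widehat\Sigma v-1|\le C_0\beta(A)$ and $\|T_\gamma\|\le C_0C_\rho$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013),
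$$
\mathbb P\Big(|v'\widehat\Sigma v-\mathbb Ev'\widehat\Sigma v|>C\big(\|A\|_F\sqrt x+\|A\|x\big)\Big)\le2e^{-x}.
$$

For each support of size $\min(2s,p)$, take a $1/4$-net of its unit sphere in $\|\cdot\|_\Sigma$, with at most $9^{2s}$ points. The largest absolute value of a quadratic form on that sphere is at most twice its largest absolute value on the net. There are at most $(9p)^{2s}\le p^{6s}$ points in total. Taking $x=7d^2$ shows that (A.1) holds with $\epsilon=C\beta(A)$, with probability at least $1-2/p$. Lemmas A.1 and A.2 finish the proof.

For Remark 2, use $A=M/n$ instead. Then
$$
|\mathrm{tr}(AT_g)-g_0|=|\mathrm{tr}((I-M)T_g)|/n\le C_\rho K/n,
$$
so $\beta(A)\le C_\rho K/n+\eta+\eta^2$. **Q.E.D.**

**Proof of Theorem 1(ii).** Let $g$ attain (2), and set $g_h=0$ for $h\ge n$. Put $k=s-1$. By Massart (2007, Lemma 4.10), there is a family $\mathcal S$ of $k$-subsets of $\{2,\dots,p\}$ with pairwise symmetric differences of size at least $k/2$, and with
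$$
\ln|\mathcal S|\ge ck\ln\big((p-1)/k\big)\ge cd^2 .
$$
For $S\in\mathcal S$, let $a_S=k^{-1/2}\sum_{j\in S}e_j$ and $L_S=e_1a_S'+a_Se_1'$. The nonzero eigenvalues of $L_S$ are $\pm1$. For a constant $\varepsilon\le1/(2C_\rho)$, define
$$
\Sigma_S(h)=1\{h=0\}I_p+\varepsilon g_{|h|}L_S .
$$
The Fourier series of this sequence has eigenvalues in $[1/2,3/2]$, so it defines a stationary Gaussian process. Assumption 1 holds. Assumption 2 holds because $\Sigma_S(0)$ has unit diagonal and differs from the identity only on a block of size $s$.

The first row of $\Omega_S$ is $(e_1-\varepsilon\delta a_S)'/(1-\varepsilon^2\delta^2)$. Consequently,
$$
\|\Omega_S-\Omega_{S'}\|_{l_\infty}\ge\varepsilon\delta\sqrt k/2\qquad(S\ne S'). \tag{A.3}
$$

Give $B$ a prior with independent Gaussian entries of variance $\sigma^2$, centered at any fixed matrix. Put $W=(I+\sigma^2X'X)^{-1}$. The stacked rows of $Y$ then have a Gaussian law $P_S$, with mean free of $S$ and covariance
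$$
I_p\otimes W^{-1}+\varepsilon L_S\otimes T_g .
$$
Let $P_0$ be the law with $\varepsilon=0$. Since $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(P_S,P_0)\le\varepsilon^2\,\mathrm{tr}(WT_gWT_g). \tag{A.4}
$$
Take $\sigma^2=n/(\Lambda d^2)$; if $X=0$, any $\sigma$ will do. Then $W-M$ is positive semidefinite, with norm at most $\min(1,d^2/n)$. Hence
$$
\mathrm{tr}(WT_gWT_g)\le\|MT_gM\|_F^2+3\|W-M\|\,\|T_g\|_F^2\le(1+3C_\rho^2)d^2 .
$$
By Fano's inequality, every rule for recovering a uniformly drawn $S$ errs with probability at least $1-(C\varepsilon^2d^2+\ln2)/(cd^2)$. This exceeds $3/4$ for small $\varepsilon$ and large $p$. An estimator with error below half the separation in (A.3) would recover $S$, which proves (ii).

For Remark 3, when $K\le p$ all prior deviations are at most $3\sigma\sqrt{\ln p}=3\sqrt{n/(s\Lambda)}$, except with probability at most $2p^{-5/2}<1/4$. For Remark 4, average (A.4) over $X$ and let $\sigma\to\infty$, so that $W\to M$ boundedly. **Q.E.D.**

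### Part 2

We begin with a fact about quadratic forms.

**Lemma A.3.** *Let $T$ be a symmetric $n\times n$ matrix with at most $K$ eigenvalues above $b\ge0$ and at most $K$ below $-b$. Then $|v'Tv|\le b\|v\|_2^2$ on some subspace of dimension $n-K$.*

**Proof of Lemma A.3.** By the spectral theorem, padding with zero vectors if necessary,
$$
v'Tv=v'T_0v+\sum_{i=1}^K\big[(x_i'v)^2-(y_i'v)^2\big],\qquad\|T_0\|\le b .
$$
The sum vanishes under the $K$ restrictions $(x_i-y_i)'v=0$. **Q.E.D.**

Put $H=\lceil\ln\eta/\ln\rho\rceil$. Since $\eta\ge n^{-1/2}$, we have $H=O(\ln n)$. For $g\in\mathcal G$, let $\bar g$ be $g$ with all lags beyond $H$ set to zero. Define
$$
\psi(\theta)=\sum_{|h|\le H}g_{|h|}e^{ih\theta},\qquad\theta_j=2\pi j/n,\quad j=1,\dots,n .
$$

**Lemma A.4.** *Let $2K+2H<n$.*

*(i) If $\|MT_gM\|_F\le d$, the $n-2K-2H$ smallest of the numbers $\psi(\theta_j)^2$ have sum at most $Cd^2$.*

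*(ii) Suppose at most $K-2H$ of the $\psi(\theta_j)$ exceed $b\ge0$, and at most $K-2H$ are below $-b$. Then $\|MT_{\bar g}M\|\le b$ for some $X$ with $XX'=nI_K$.*

**Proof of Lemma A.4.** Let $Z$ be the circulant matrix obtained by wrapping the band of $T_{\bar g}$ around. Its eigenvalues are the $\psi(\theta_j)$. The difference $Z-T_{\bar g}$ is supported on two $H\times H$ corners, so it has rank at most $2H$.

(i) We have $\|T_g-T_{\bar g}\|_F\le C\sqrt n\,\rho^H\le Cd$. Also,
$$
T_g-MT_gM=(I-M)T_g+MT_g(I-M)
$$
has rank at most $2K$. Thus $Z$ is within Frobenius distance $Cd$ of a matrix of rank at most $2K+2H$. The claim follows from the Eckart–Young theorem.

(ii) By eigenvalue interlacing, $T_{\bar g}$ satisfies the hypothesis of Lemma A.3. Choose $X$ with $XX'=nI_K$ whose null space is the resulting subspace. **Q.E.D.**

**Proof of Theorem 2(i).** The sequence $(\eta,0,\dots,0)$ is feasible in (2), so $\delta\ge\eta$.

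For any feasible $g$, put $\sigma^2=\sum_{|h|\le H}g_{|h|}^2$. Parseval's identity gives $\sum_j\psi(\theta_j)^2=n\sigma^2$, and the Cauchy–Schwarz inequality gives $\psi^2\le(2H+1)\sigma^2$. Under the condition on $K$, $(2K+2H)(2H+1)\le n/2$ for large $n$. Lemma A.4(i) then yields $n\sigma^2/2\le Cd^2$, so $g_0\le C\eta$. **Q.E.D.**

For part (ii) we use a consequence of Baernstein (1974, Theorem 7). Let $\mathcal D$ be a subdomain of a disc centered at zero. Its circular symmetrization $\mathcal D^*$ replaces each section $\mathcal D\cap\{|z|=r\}$ by an open arc of the same length centered on the positive axis, leaving full circles unchanged. Let $u$ and $u^*$ be the harmonic measures of the disc's boundary circle in $\mathcal D$ and $\mathcal D^*$, extended by zero. Then
$$
\sup_{|z|=r}u(z)\le u^*(r). \tag{A.5}
$$

**Proof of Theorem 2(ii).** Constants in this proof may depend on the auxiliary numbers $\kappa',q_1,q_2$.

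*Step 1: upper bound.* Fix $\kappa'\in(\kappa,1/2)$, any $X$, and any feasible $g$. By Lemma A.4(i) and Markov's inequality, $|\psi(\theta_j)|\le C\eta$ for at least $(1-2\kappa')n$ indices. Moreover, $|\psi'|\le C$ and $1/n\le\eta$. Hence the function
$$
\Psi(z)=\sum_{|h|\le H}g_{|h|}z^h
$$
satisfies $|\Psi|\le C\eta$ on a finite union $E$ of closed arcs of the unit circle, with total length $2\pi(1-2\kappa')$. On the closure of $\mathcal A$, $|\Psi|\le2H+1$.

Let $\omega_E$ be the harmonic measure of $E$ in $\mathcal D=\mathcal A\setminus E$, set equal to one on $E$. Since $\ln|\Psi|$ is subharmonic,
$$
|\Psi(z)|\le(C\eta)^{\omega_E(z)}(2H+1)^{1-\omega_E(z)}\le CH\eta^{\omega_E(z)} .
$$
The inversion $z\mapsto1/\bar z$ preserves $\mathcal D$, fixes the unit circle, and exchanges the two boundary circles of $\mathcal A$. Therefore $1-\omega_E=2u$ on the unit circle. The same identity holds for $\mathcal D^*=\mathcal A\setminus E_{\kappa'}$. By (A.5), $\omega_E(z)\ge\omega(\kappa')$ whenever $|z|=1$.

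Since $g_0$ is the mean of $\Psi$ over the unit circle,
$$
\sup_X\delta(X)\le C\ln(1/\eta)\,\eta^{\omega(\kappa')} .
$$
Letting $\kappa'\downarrow\kappa$ gives the upper bound on $\sup_X\delta(X)$.

*Step 2: a function that is small on the arc.* Now fix $\kappa'\in(0,\kappa)$, and put $\vartheta=2\pi\kappa'$. The map $z\mapsto(z+1/z)/2$ sends $\mathcal A$ onto an open filled ellipse $\mathcal E$. The preimage of the interval $\mathcal I=[-1,\cos\vartheta]$ is $E_{\kappa'}$.

Let $\Phi$ map $\mathcal E\setminus\mathcal I$ conformally onto $\{q<|w|<1\}$, with $\mathcal I$ corresponding to the inner circle. By symmetry, we can rotate $\Phi$ so that it commutes with complex conjugation and is positive and increasing on the real segment to the right of $\mathcal I$. The harmonic measure of $\mathcal I$ is $\ln|\Phi|/\ln q$. Pulling it back to $\mathcal A$ gives
$$
\omega(\kappa')=\ln\Phi(1)/\ln q. \tag{A.6}
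$$

Fix $q<q_1<q_2<\Phi(\cos(\vartheta/2))$. Following the classical construction of Faber, define
$$
F_k(\zeta)=\frac1{2\pi i}\oint_{|\Phi(w)|=r}\frac{\Phi(w)^k}{w-\zeta}\,dw,
$$
where $r<1$ is large enough for the contour to enclose $\zeta$. This function does not depend on $r$, is analytic in $\mathcal E$, and is real on the real axis.

If $|\Phi(\zeta)|\ge q_2$, moving the contour to $|\Phi|=q_1$ gives $|F_k(\zeta)-\Phi(\zeta)^k|\le Cq_1^k$. By the maximum principle, $|F_k|\le Cq_2^k$ inside the curve $|\Phi|=q_2$. Thus $|F_k|\le C$ on $\mathcal E$ and, uniformly over $|\theta|\le\pi$,
$$
F_k(\cos\theta)=
\begin{cases}\Phi(\cos\theta)^k+O(q_2^k),&|\theta|<\vartheta,\\ O(q_2^k),&|\theta|\ge\vartheta.\end{cases} \tag{A.7}
$$

*Step 3: balancing the signs.* Take $k=\lceil\ln\eta/\ln q_2\rceil$, so that $q_2^k\le\eta$. Define
$$
\chi(\theta)=c\,\big(\cos\theta-\cos(\vartheta/2)\big)F_k(\cos\theta).
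$$
For small $c$, this real even function extends analytically in $z=e^{i\theta}$ to $\mathcal A$, with modulus at most one. By Cauchy's estimates, its Fourier coefficients satisfy $|g_h|\le\rho^h$.

Consider the contribution of the leading term in (A.7) to $\chi$. It is nonnegative for $|\theta|\le\vartheta/2$, and it is at least $c\,\Phi(1)^k$ for $|\theta|\le k^{-1/2}$. All other contributions are $O(\Phi(\cos(\vartheta/2))^k)$, which is exponentially smaller. Averaging over $\theta$ gives
$$
g_0\ge ck^{-1/2}\Phi(1)^k=\eta^{\ln\Phi(1)/\ln q_2+o(1)}. \tag{A.8}
$$

The truncated series satisfies $\psi=\chi+O(\eta)$. By (A.7), $\psi$ can exceed $C\eta$ only on $\{|\theta|<\vartheta/2\}$. It can fall below $-C\eta$ only on $\{\vartheta/2<|\theta|<\vartheta\}$. Each set has length $2\pi\kappa'$, so for large $n$ each contains at most $\kappa'n+2\le K-2H$ grid points modulo $2\pi$.

Lemma A.4(ii) supplies $X$ with $XX'=nI_K$ and $\|MT_{\bar g}M\|_F\le C\eta\sqrt n=Cd$. By (3), $\delta(X)\ge cg_0$. Now let $q_2\downarrow q$ in (A.8), use (A.6), and let $\kappa'\uparrow\kappa$. **Q.E.D.**

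**Proof of Theorem 2(iii).** Choose an integer $b\ge1$ with $b/(2b+2)>1-\kappa$, and put $\ell=2b+1$. Let
$$
g=(\rho/\ell,\rho,0,\dots,0)\in\mathcal G .
$$
The $2b\times2b$ version of $T_g$ has eigenvalues $\rho[1/\ell+2\cos(\pi j/\ell)]$, $j=1,\dots,2b$. Since $|2\cos(\pi j/\ell)|\ge2/\ell$, exactly $b$ are positive and $b$ are negative. By Lemma A.3, its quadratic form vanishes on a $b$-dimensional subspace $\mathcal V$.

*Construction.* Cut the integers into blocks using a stationary renewal process whose gaps are $\ell$ and $\ell+1$ with equal probability. Embed $\mathcal V$ in the first $2b$ dates of each block. On each block, let each factor be an independent standard normal vector projected onto $\mathcal V^\perp$.

These factors are strictly stationary. Given the blocks, $f_t$ is centered normal with covariance $v_tI_K$, where $v_t\le1$ and $\mathbb Ev_t=1-b/(\ell+1/2)\ge1/2$. The length of the current block and the position within it form a finite, irreducible, aperiodic Markov chain. Dates more than $\ell$ apart use independent normal vectors. The factors are therefore geometrically mixing, uniformly in $K$.

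*The residual space.* Given the blocks, the rows of $X$ are independent Gaussian vectors with a common support $\mathcal W\subset\mathbb R^n$. A vector lies in $\mathcal W^\perp$ exactly when its extension by zero belongs to $\mathcal V$ on every block. Thus, for large $n$,
$$
\dim\mathcal W\le n-b\Big(\frac n{\ell+1}-2\Big)\le K .
$$
The rows of $X$ almost surely span $\mathcal W$, so $M$ projects onto $\mathcal W^\perp$. The matrix $T_g$ is tridiagonal, and different copies of $\mathcal V$ are separated by at least one date. Hence $MT_gM=0$.

*Full rank.* Add independent Gaussian white noise with variance $\sigma_n^2\le1$ to the factors. This preserves the stated distributional properties and makes $XX'$ almost surely invertible. For fixed $n$, as $\sigma_n\to0$, unit vectors in the new null space approach the old null space uniformly. By bounded convergence, we can choose $\sigma_n>0$ with $\mathbb E\|MT_gM\|_F^2\le1/n$. Then $\delta(X)\ge\rho/\ell$ with probability at least $1-1/n$. **Q.E.D.**

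### Part 3

**Proof of Theorem 3.** Write $X=\Sigma_f^{1/2}GR^{1/2}$, where $G$ has independent standard normal entries. The null space of $X$ is spanned by $R^{-1/2}Q$, where $Q$ is a uniformly distributed $n\times m$ matrix with orthonormal columns. Hence
$$
M=R^{-1/2}Q(Q'R^{-1}Q)^{-1}Q'R^{-1/2}.
$$
Put $\widetilde T_g=R^{-1/2}T_gR^{-1/2}$. The eigenvalue bounds on $R$ give
$$
c\|Q'\widetilde T_gQ\|_F\le\|MT_gM\|_F\le C\|Q'\widetilde T_gQ\|_F. \tag{A.9}
$$

We need two facts about $Q$. First, let $\Pi=QQ'$. Orthogonal invariance gives
$$
\mathbb E\Pi_{ij}\Pi_{kl}=a\,I_{ij}I_{kl}+b\,(I_{ik}I_{jl}+I_{il}I_{jk}).
$$
The identities $\mathrm{tr}\,\Pi=\mathrm{tr}\,\Pi^2=m$ yield $an^2+2bn=m^2$ and $an+bn(n+1)=m$. Solving these equations, for symmetric $D_1,D_2$ with $\mathrm{tr}\,D_1=0$,
$$
\mathbb E\,\mathrm{tr}(\Pi D_1\Pi D_2)=\nu\,\mathrm{tr}(D_1D_2),\qquad
\nu=\frac{m(mn+n-2)}{n(n-1)(n+2)}\asymp\frac{m^2}{n^2}. \tag{A.10}
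$$
Second, the Poincaré inequality on $SO(n)$ (Meckes, 2019, Chapter 5) gives, for smooth $F$,
$$
\mathrm{Var}\,F(Q)\le(C/n)\,\mathbb E\|\nabla F(Q)\|_F^2. \tag{A.11}
$$

(i) Let $D=R-I$, which has trace zero, and let $\tau(g)=\mathrm{tr}(\widetilde T_g)/n$. Then
$$
\mathrm{tr}(D\widetilde T_g)=n\big(g_0-\tau(g)\big). \tag{A.12}
$$
By (A.10), we can write
$$
\mathrm{tr}(Q'\widetilde T_gQ)=m\tau(g)+\zeta_1(g),\qquad
\mathrm{tr}(Q'DQ\,Q'\widetilde T_gQ)=\nu n\big(g_0-\tau(g)\big)+\zeta_2(g),
$$
where $\zeta_1,\zeta_2$ are centered and linear in $g$.

The gradients in $Q$ of the two left sides have Frobenius norms at most $2\|\widetilde T_g\|\sqrt m$ and $4\|\widetilde T_g\|\,\|DQ\|_F$. Also, $\mathbb E\|DQ\|_F^2=m\varphi^2$. Apply (A.11) to each coordinate sequence $g$, for which $\|\widetilde T_g\|\le2C_0$, and sum over lags with weights $\rho^h$. This gives
$$
\mathbb E\sup_{\mathcal G}|\zeta_1|\le C\sqrt{m/n},\qquad\mathbb E\sup_{\mathcal G}|\zeta_2|\le C\varphi\sqrt{m/n}.
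$$

By (A.10), $\|Q'DQ\|_F=O_p(\varphi m/\sqrt n)$. By (A.9), every $g$ feasible in (2) has $\|Q'\widetilde T_gQ\|_F\le Cd$. The Cauchy–Schwarz inequality and $d\ge1$ now give, uniformly over feasible $g$,
$$
|\tau(g)|=O_p(d/\sqrt m),\qquad|g_0-\tau(g)|=O_p(\varphi d\sqrt n/m).
$$
Equation (A.12) also gives $|g_0-\tau(g)|\le C\varphi$, and always $g_0\le1$. Together these bounds prove (i).

(ii) The sequence $(\min\{1,d/\sqrt m\},0,\dots,0)$ is feasible, which accounts for the first term of $\Delta$.

For the second term, put $b_h=\mathrm{tr}(R^{-1}J_h)/\mathrm{tr}(R^{-1})$, so that $c\varphi\le|b_h|\le2$. Define $g$ by
$$
T_g=\pm c\rho^h\min\{1,d\sqrt n/m\}\,(b_hI-J_h),
$$
with the sign chosen to make $g_0\ge0$. Then $\mathrm{tr}\,\widetilde T_g=0$. For small $c$, we have $g\in\mathcal G$, and (A.9)–(A.10) give $\mathbb E\|MT_gM\|_F^2\le d^2$. By (3), $g_0=O_p(\delta(X))$, which proves (ii).

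(iii) The two expectations are $m$ and $\mathbb E\,\mathrm{tr}(MR)$. Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Block inversion gives
$$
\mathrm{tr}(MR)=\mathrm{tr}\big[(Q'R^{-1}Q)^{-1}\big]\le\mathrm{tr}(Q'RQ)-\|Q_\perp'DQ\|_F^2/C_0 .
$$
The first term on the right has mean $m$. By (A.10),
$$
\mathbb E\|Q_\perp'DQ\|_F^2=\Big(\frac mn-\nu\Big)n\varphi^2=\frac{mKn\,\varphi^2}{(n-1)(n+2)}\ge\frac{mK\varphi^2}{2n}.
$$
Dividing by $m$ proves (iii). **Q.E.D.**

## Supplement B

**Proof of Corollary 1.** By the Woodbury identity,
$$
y'\Gamma y=\min_w\big\{\|y+B_1w\|_\Omega^2+w'\Sigma_f^{-1}w\big\}.
$$
Take $y=z_11_p+z_2\mu$ and shift $w$ by $z_2\mu_f$. With $v=(z',w')'$, this becomes
$$
z'\Theta z=\min_w\big\{\|Vv\|_\Omega^2+(w-z_2\mu_f)'\Sigma_f^{-1}(w-z_2\mu_f)\big\}. \tag{B.1}
$$
Assumption 3 gives $\|Vv\|_\Omega^2\ge cp\|v\|_2^2/r_n$. We compare three error terms with this quantity.

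First, the second term in (B.1) lies between $0$ and $CK\|v\|_2^2$. Its relative size is therefore $O(r_nK/p)$.

Second, the nonzero columns of $\widehat V-V$ form the matrix $UX'(XX')^{-1}$. For unit vectors $a,b$, Assumption 1 shows that $a'\Omega^{1/2}UX'(XX')^{-1}b$ is centered normal with variance at most $C_0C_\rho/\Lambda$. Assumption 3 forces $K<p$. A union bound over $1/4$-nets of the two unit spheres then gives $\|\Omega^{1/2}(\widehat V-V)\|=O_p(\sqrt{p/\Lambda})$. Hence, uniformly in $v$,
$$
\|\widehat Vv\|_\Omega=\|Vv\|_\Omega\big(1+O_p(\sqrt{r_n/\Lambda})\big).
$$

Third, symmetry and Theorem 1 give
$$
\|\widehat\Omega_{sym}-\Omega\|\le\|\widehat\Omega_{sym}-\Omega\|_{l_\infty}\le2\|\widehat\Omega-\Omega\|_{l_\infty}=O_p(\sqrt s\,\delta).
$$
Thus $y'\widehat\Omega_{sym}y=\|y\|_\Omega^2\,(1+O_p(r_n\sqrt s\,\delta))$, uniformly in $y$.

It follows that $v'\widehat V'\widehat\Omega_{sym}\widehat Vv$ equals the objective in (B.1) times $1+O_p(a_n)$, uniformly in $v$. Minimizing over $w$ gives, with probability approaching one,
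$$
(1-\epsilon_n)\Theta\preceq\widehat\Theta\preceq(1+\epsilon_n)\Theta,\qquad\epsilon_n=O_p(a_n),
$$
in the positive semidefinite order. The first three squared Sharpe Ratios are monotone in this order and homogeneous of degree one, so their relative errors are at most $\epsilon_n$. For the fourth, the same inequalities give $|\widehat\Theta_{11}-\Theta_{11}|\le\epsilon_n\Theta_{11}$ and
$$
|\widehat\Theta_{12}-\Theta_{12}|\le\epsilon_n\sqrt{\Theta_{11}\Theta_{22}}\le C\epsilon_n|\Theta_{12}|,
$$
which proves the claim. **Q.E.D.**
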